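# How Many Workers Replace Momentum? A Near-Tight Rate for Server-Scheduled Asynchronous SGD on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the plain asynchronous update, in which a server only subtracts nonnegative multiples of raw, possibly stale, stochastic gradients. Consider an $L$-smooth convex objective, gradient variance $\sigma^2$, initial distance $D$, a budget of $T$ gradients and $I$ workers. We show that the best worst-case error of the last iterate is**

$$\min\left\{LD^2,\ \ \frac{LD^2}{T^2}+\Big(\frac{L\sigma^2D^4}{I\,T^2}\Big)^{1/3}+\frac{\sigma D}{\sqrt T}\right\}$$

**up to a factor $\exp(O(\sqrt{\log T\log\log T}))$, provided that the server chooses the order of arrivals and $I$ exceeds a threshold of the same subpolynomial size. The middle term is the price of having no momentum, and it decreases as workers are added. The lower bound holds for every $I$, on a high-dimensional quadratic, even if acceptances, stepsizes and arrival order are chosen in hindsight. It permits gradient reuse when at most $I$ gradients are in flight or stored at once. The upper bound is attained by a schedule that is fixed in advance and uses each gradient at most once. In this setting, therefore, no test of gradient quality improves on time stamps by more than a subpolynomial factor.**

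## I. Introduction

In asynchronous stochastic gradient descent (ASGD), each of $I$ workers computes a gradient at the last model it received. The server subtracts a multiple of that gradient and replies with the new model. The usual analyses treat the age of a gradient as a cost. For smooth convex problems and arbitrary arrivals, delay-adaptive stepsizes give error $O(ILD^2/T+\sigma D/\sqrt T)$ after $T$ gradients [2]. This bound gets worse as workers are added.

Ahmed, Ghosh, Wang and Shroff [1] take a different view. They observe that an old gradient can be more useful than a fresh one, and propose to judge gradients by their content. Their algorithm s-QASY accepts a gradient when its norm is large relative to the distance between the current model and the model at which it was computed. Their algorithm QASY also stores accepted gradients and applies them again. This suggests a broader question: *How fast can the asynchronous update be when stale gradients are used in the best possible way, and does the best way require inspecting them?*

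We answer this question for smooth convex objectives, when the server can choose which worker reports next. Write

$$\mathcal E_1=\frac{LD^2}{T^2},\qquad \mathcal E_2=\Big(\frac{L\sigma^2D^4}{IT^2}\Big)^{1/3},\qquad \mathcal E_3=\frac{\sigma D}{\sqrt T},\qquad \mathcal E=\min\{LD^2,\ \mathcal E_1+\mathcal E_2+\mathcal E_3\}.$$

A server with momentum attains $O(\mathcal E_1+\mathcal E_3)$, the optimal rate of first-order methods [3]. Our contributions concern a server without it.

1) **A lower bound for all quality tests.** There is a quadratic on which, with high probability, every choice of nonnegative stepsizes leaves error at least $\mathcal E/5000$ (Theorem 2). The choice may depend on the objective and on all samples, and rejected gradients are not charged. This covers s-QASY, and it covers QASY when stored gradients are counted in $I$.

2) **A matching schedule.** Once $I$ exceeds a threshold of size $T^{o(1)}$, a predetermined arrival order with predetermined nonnegative stepsizes attains expected error $T^{o(1)}\mathcal E$ at every noise level (Theorem 1).

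3) **The number of workers that replaces momentum.** For $\sigma>0$ the two bounds identify this number, up to subpolynomial factors, as $T\min\{\mathcal E_1/\mathcal E_3,\ \mathcal E_3^2/\mathcal E_1^2\}$ (Remark 1). It is largest at intermediate noise levels.

To our knowledge, the term $\mathcal E_2$ has not been identified before, as either an upper or a lower bound.

### A. Literature review

Three lines of work are closest to ours.

- **Convergence under delay.** Tight rates for a fixed delay on quadratics were obtained in [4], and the upper bounds were extended to general objectives in [5]. Arbitrary delays are handled by scaling the stepsize in [2] and by a distance-based acceptance test in [6]. Mitliagkas et al. [7] showed that geometric staleness acts like momentum in expectation, which does not by itself give an accelerated rate. Explicit momentum under a fixed delay is studied in [8].

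- **Acceleration by stepsizes alone.** With fresh, exact gradients, the silver schedule attains $O(T^{-\log_2(1+\sqrt2)})$, about $T^{-1.27}$ [9]. After a first lower bound in [10], this exponent was proved optimal for predetermined stepsizes [11], [12]. A recent preprint reports that adaptive stepsizes do better [13]. The noise stability of long steps on quadratics is studied in [14].

- **Tools that we borrow.** Our outer coefficients are those of Nesterov's method [15], [16], and accelerating inexact proximal steps is a known idea [17]. Descent inequalities that retain the final gradient norm appear in [18], [19]. Our last-iterate argument follows [20]. The Chebyshev part of our lower bound is classical [21].

| Method | Error | Conditions |
|---|---|---|
| Delay-adaptive ASGD [2] | $O(ILD^2/T+\mathcal E_3)$ | any arrival order, averaged output |
| Silver stepsizes [9] | $O(LD^2/T^{1.27})$ | one worker, $\sigma=0$ |
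| Accelerated SGD [3] | $O(\mathcal E_1+\mathcal E_3)$ | uses momentum |
| Theorem 1 | at most $T^{o(1)}\mathcal E$ | server-chosen order, $I$ above a $T^{o(1)}$ threshold |
| Theorem 2 | at least $\mathcal E/5000$ | any nonnegative stepsizes, any order, any $I$ |

TABLE I: Worst-case error on smooth convex objectives after $T$ gradients.

## II. Problem Setup

We minimize $F:\mathbb R^d\to\mathbb R$ from a given point $x^0$. The dimension is unrestricted, and $|\cdot|$ is the Euclidean norm. A worker holding $x$ draws an independent batch of a fixed size and computes $g(x)=\nabla F(x)+\xi$. We prove the upper bound for a narrow class of methods and the lower bound for a much wider one.

**Scheduled ASGD.** All $I$ workers start with $x^0$. In iteration $n=0,\dots,T-1$, the server calls a worker $i_n$, which holds an earlier model $x^{\tau}$. It sets

$$x^{n+1}=x^n-\eta_n\,g(x^{\tau}),\qquad \eta_n\ge0, \tag{1}$$

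and sends $x^{n+1}$ to that worker. Taking $\eta_n=0$ rejects the gradient, and rejections count toward $T$. A *schedule* is a deterministic list of pairs $(i_n,\eta_n)$.

**General runs.** Let $g_1,g_2,\dots$ be stochastic gradients computed at $x^{\tau_1},x^{\tau_2},\dots$, and consider any finite sequence

$$x^{n+1}=x^n-\sum_{i:\ \tau_i\le n}\eta_{n,i}\,g_i,\qquad \eta_{n,i}\ge0. \tag{2}$$

A gradient is *used* if it ever receives a positive stepsize. It is then *live* from iteration $\tau_i$ through the last iteration that uses it. We call (2) a *$(T,I)$-run* if at most $T$ gradients are used and at most $I$ are live in any iteration. There is no restriction on how the stepsizes and the times $\tau_i$ are chosen.

Every execution of (1) is a $(T,I)$-run, whatever the acceptance test and arrival order, because the live intervals of one worker are disjoint.

## III. Recursive Replay Approach

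**Intuition:** Momentum repeats past displacements. A server restricted to (1) can repeat a displacement only if some workers still hold the points whose gradients produced it. With few workers, a long stretch of computation must therefore be summarized by a few gradients. These receive large stepsizes, which amplify their noise. Additional workers reduce that noise by averaging. This is the source of $\mathcal E_2$.

**Key components:** The schedule is built from three routines.

- *Settle* uses slowly shrinking steps, so that the gradient at its endpoint is controlled almost without loss.
- *Trace* uses slowly growing calls to Settle. Its displacement is close to a nonnegative combination of the gradients at polylogarithmically many marked points.
- *Step* runs $K$ traces and imitates momentum between them, using stale gradients from the marked points.

**Algorithm:** To *dispatch* a job is to give the current model to a free worker. To *apply* the job is to use its gradient in (1). In between, the job is *pending*.

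Fix integers $m\ge2^{18}$, $2\le K\le e^m$ and $B\ge1$, and put

$$\varepsilon=m^{-5},\qquad p=m^6,\qquad b_j=\min\{K^j,B\}.$$

Then $(1+\varepsilon)^p\ge2^m$. Let $\theta_0=0$, and let $\theta_k$ be the positive root of $\theta_k^2-\theta_k=\theta_{k-1}^2$. For $k\ge2$ and $i<k$, set

$$\beta_k=\frac{\theta_{k-1}-1}{\theta_k},\qquad h_{k,i}=\beta_{i+1}\cdots\beta_k\in[0,1].$$

Finally, let $c_i=1+\sum_{k=i+1}^Kh_{k,i}$ and $C_k=c_1+\dots+c_k$.

**Algorithm 1** Recursive Replay

```
Plain(t,b):   dispatch b jobs; then apply each with stepsize t/b

Step_0(t):    Plain(t,1)

Settle_j(t):  let R_i = t(1+ε)^(i-p)
              for i = p-1,...,0:  Step_j(ε R_i)
              Plain(R_0, b_j)

Trace_j(t):   let t_0 = t(1+ε)^(-p) and t_r = ε(t_0+...+t_(r-1))
              mark the current model as y_0;  Plain(t_0, b_j)
              for r = 1,...,p:
                  mark the current model as y_r;  Settle_j(t_r)

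Step_(j+1)(t):
              for k = 1,...,K:
                  apply the jobs that this call addressed to round k
                  run Trace_j(t/C_K); whenever it marks a point y_r,
                      for each k' = k+1,...,K, dispatch K b_j jobs,
                      addressed to round k',
                      each with stepsize h_(k',k) t_r / (K b_j)
```

No instruction depends on the value of a gradient.

## IV. Convergence Analysis

We use two standard assumptions, with $L,D>0$ and $\sigma\ge0$.

- **Assumption 1 (Convexity and Smoothness):** $F$ is convex, $\nabla F$ is $L$-Lipschitz, and $F$ has a minimizer $x^*$ with $|x^0-x^*|\le D$.
- **Assumption 2 (Unbiasedness and Bounded Variance):** For every $x$, $\mathbb E[g(x)]=\nabla F(x)$ and $\mathbb E|g(x)-\nabla F(x)|^2\le\sigma^2$.

For square-integrable random vectors, write

$$\langle u,v\rangle=\mathbb E[u^\top v],\qquad \|u\|^2=\mathbb E|u|^2,\qquad f(u)=\mathbb E F(u).$$

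The usual convexity and smoothness inequalities hold in this notation.

Under a schedule, a job's sample affects nothing until the job is applied. The noise vectors, in order of application, are therefore martingale differences. For a routine, let $\Omega$ be the sum of its noise vectors weighted by their stepsizes. Then $\langle\Omega,u\rangle=0$ whenever $u$ is determined by the jobs applied before the routine.

We call a routine a *$(t,\rho)$-step* if, from every such starting point $y$, it has $\|\Omega\|^2\le\rho t^2$ and its endpoint $x$ satisfies

$$2t\big(f(x)-f(u)\big)+\|x-u\|^2\le\|y-u\|^2+2\langle\Omega,u\rangle+\rho t^2 \tag{3}$$

for every square-integrable $u$. Here $u$ may depend on all samples, including later ones.

The next three lemmas assume the following induction hypothesis.

**(H)** $\mathrm{Step}_j(t)$ is a $(t,\rho)$-step for all $0<t\le\bar t$, where $\bar t\le2^{m-1}/L$ and $\rho\ge2\sigma^2/b_j$.

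Put $\chi=2m^{-4}$ and $\rho'=2m^6\rho$.

**Lemma 1.** *Under (H), for $0<t\le\bar t$, the routine $\mathrm{Settle}_j(t)$ has $\|\Omega\|^2\le\rho t^2$ and, for all $u$,*

$$2t\big(f(x)-f(u)\big)+\|x-u\|^2+(1-\chi)t^2\|\nabla F(x)\|^2\le\|y-u\|^2+2\langle\Omega,u\rangle+\rho't^2. \tag{4}$$

The proof is in Appendix VI-A. Because the new coefficient $1-\chi$ is nearly one, a few gradients can summarize a whole trace.

**Lemma 2.** *Under (H), for $0<t\le\bar t$, the routine $\mathrm{Trace}_j(t)$ is a $(t,\rho')$-step with $\|\Omega\|^2\le\rho t^2$. Let $G=\sum_{r=0}^pt_r\nabla F(y_r)$ and $\nu=m^9\rho't^2$. There is a number $Q\ge\nu$ such that, for all $u$,*

$$2t\big(f(x)-f(u)\big)\le2\langle G,y-u\rangle-\|G\|^2-Q/2+\nu, \tag{5}$$

$$\|G\|^2\le4mQ,\qquad \|y-x-G\|^2\le8m^{-3}Q. \tag{6}$$

The proof is in Appendix VI-B. Replaying these summaries closes the induction.

**Lemma 3.** *Under (H), $\mathrm{Step}_{j+1}(t)$ is a $(t,\ m^{16}\rho/K)$-step for all $0<t\le K^2\bar t/8$.*

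The proof is in Appendix VI-C. Up to powers of $m$, each level multiplies the work by $K$, multiplies the admissible weight by $K^2$, and divides the noise level by $K$. The last gain stops when $b_j$ reaches the limit $B$ set by the number of workers.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $T\ge3$, $\Lambda=\exp(C\sqrt{\ln T\,\ln\ln T})$ and $I\ge\Lambda$. There is a schedule for (1), depending only on $T,I,L,D,\sigma$, such that under Assumptions 1 and 2,*

$$\mathbb E F(x^T)-F(x^*)\le\Lambda\,\mathcal E.$$

The proof is in Appendix VI-D.

For the converse, number the used gradients of a run so that $\tau_1\le\tau_2\le\cdots$. Let $a_i=\sum_n\eta_{n,i}$ be the total stepsize of gradient $i$.

**Lemma 4.** *For every $(T,I)$-run there are polynomials $P$ and $q_i$, with $\deg P\le T$, that depend only on the stepsizes and the times $\tau_i$ and have the following property. If $F$ is a diagonal quadratic minimized at $0$, then in each coordinate of curvature $\lambda$ the last iterate equals $P(\lambda)x^0-\sum_iq_i(\lambda)\xi_i$. Moreover, for $\lambda,s>0$:*

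1. *$P(\lambda)\ge1/2$ if $\lambda\sum_ja_j\le1/3$;*
2. *$q_i(\lambda)\ge a_i/2$ if $\lambda\sum_{j>i}a_j\le1/3$;*
3. *$\ln P(-s)\ge\frac12\sum_i\min\{sa_i,\,1/I\}$.*

The proof is in Appendix VI-E. Part 3 is where the number of workers enters. A large total stepsize, spread evenly over the gradients, makes $P$ large on the negative axis. By Chebyshev's extremal property, $P$ then cannot be small on $[0,L]$. A fast run must therefore concentrate its stepsizes on a few gradients, and it pays for their noise.

**Theorem 2.** *Let $T,I,T'\ge1$ be integers, and let $L,D>0$, $\sigma\ge0$ and $\delta\in(0,1)$. There is a quadratic $F$ with additive gradient noise, satisfying Assumptions 1 and 2 in dimension $T+2+\lceil T'^2/\delta\rceil$, for which the following holds with probability at least $1-\delta$ over $T'$ samples. Every iterate $x$ of every $(T,I)$-run whose gradients use distinct samples among these satisfies*

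$$F(x)-F(x^*)\ge\mathcal E/5000.$$

The proof is in Appendix VI-F. Here $T'$ counts all computed gradients, including rejected ones, and it affects only the dimension.

**Remark 1.** *For $I\ge\Lambda$, the best worst-case expected error lies between $10^{-4}\mathcal E$ and $\Lambda\mathcal E$. This holds both for schedules and for arbitrary rules that produce $(T,I)$-runs from a bounded number of samples. For $\sigma>0$,*

$$\mathcal E_2=\Big(\frac{I^*}{I}\Big)^{1/3}\max\{\mathcal E_1,\mathcal E_3\},\qquad I^*=T\min\Big\{\frac{\mathcal E_1}{\mathcal E_3},\frac{\mathcal E_3^2}{\mathcal E_1^2}\Big\}.$$

*Thus $\max\{I^*,\Lambda\}$ workers match accelerated SGD within a factor $\Lambda$. With $I<I^*$ workers, a factor of order $(I^*/I)^{1/3}$ is lost, until the error reaches the trivial level $LD^2$. For example, if $\sigma=LDT^{-3/2}$ and $I=\lceil T^\alpha\rceil$ with $0<\alpha\le1$, the optimal error is $LD^2\,T^{-(5+\alpha)/3+o(1)}$.*

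**Remark 2.** *Theorem 1 needs some condition on $I$: for $I=1$ and $\sigma=0$, predetermined stepsizes cannot beat the silver exponent [11], [12]. Theorem 2 needs none. With $I=1$, it shows that ordinary SGD can miss the optimal rate by a factor of order $T^{1/3}$, even when its nonnegative stepsizes are chosen in hindsight.*

## V. Conclusion and Future Work

We determined, up to a subpolynomial factor, how the error of momentum-free ASGD depends jointly on the gradient budget, the noise and the number of workers. The result is for smooth convex problems, server-chosen arrivals and $I\ge\Lambda$. In that setting stale gradients have polynomial value, while inspecting them adds at most a subpolynomial factor in the worst case.

The bounds count gradients rather than wall-clock time. The constants in Algorithm 1 are too large for practical use, so we report no simulations. The results leave room for gains from quality tests on particular instances, with very few workers, or under uncontrolled arrivals. It is also open whether $\Lambda$ can be removed, and whether negative stepsizes or averaged outputs can avoid $\mathcal E_2$.

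## VI. Appendix

### A. Proof of Lemma 1

*Plain steps.* Let $t\le1/(2L)$. The routine $\mathrm{Plain}(t,b)$ gives $x=y-t(g+\bar\xi)$, where $g=\nabla F(y)$, $\|\bar\xi\|^2\le\sigma^2/b$ and $\Omega=t\bar\xi$. Put $g'=\nabla F(x)$. Convexity gives

$$2t\big(f(y)-f(u)\big)\le2t\langle g,y-u\rangle=\|y-u\|^2-\|x-u\|^2+2\langle\Omega,u\rangle+t^2\|g\|^2+t^2\|\bar\xi\|^2.$$

Smoothness and convexity give $f(y)-f(x)\ge\langle g',y-x\rangle+\|g-g'\|^2/(2L)$. Since $\langle g,\bar\xi\rangle=0$,

$$f(y)-f(x)\ge t\langle g',g\rangle+t\langle g'-g,\bar\xi\rangle+t\|g-g'\|^2\ge\tfrac t2\big(\|g\|^2+\|g'\|^2-\|\bar\xi\|^2\big).$$

Combining the two bounds,

$$2t\big(f(x)-f(u)\big)+\|x-u\|^2+t^2\|\nabla F(x)\|^2\le\|y-u\|^2+2\langle\Omega,u\rangle+2t^2\sigma^2/b. \tag{7}$$

Under (H), the plain steps called directly by Settle and Trace have weight at most $2^{-m}\bar t\le1/(2L)$. So (7) applies to them, with last term at most $\rho t^2$.

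*Settle.* Let $w_i$ be the model when the remaining weight is $R_i$, so that $w_p=y$. Let $\Omega_i$ be the noise incurred after $w_i$. By orthogonality, $\|\Omega_i\|^2\le\rho R_i^2$. Define

$$\phi_i=f(w_i)-f(x),\qquad S_i=R_0^2\|\nabla F(x)\|^2+2\varepsilon\sum_{k<i}R_k\phi_k.$$

Summing (3) and (7) from $w_i$ onward gives

$$2R_i\big(f(x)-f(u)\big)+S_i+\|x-u\|^2\le\|w_i-u\|^2+2\langle\Omega_i,u\rangle+\rho R_i^2. \tag{8}$$

Take first $u=w_i$ and then $u=x$. Using $\langle\Omega_i,w_i\rangle=0$ and Young's inequality, we get

$$S_i+\|x-w_i\|^2\le2R_i\phi_i+\rho R_i^2,$$

$$S_i\le(1+\varepsilon)\|x-w_i\|^2+(1+1/\varepsilon)\rho R_i^2.$$

Eliminating the distance,

$$2R_i\phi_i\ge\Big(1+\frac1{1+\varepsilon}\Big)S_i-(1+1/\varepsilon)\rho R_i^2.$$

Since $S_{i+1}=S_i+2\varepsilon R_i\phi_i$ and $R_{i+1}=(1+\varepsilon)R_i$, it follows that

$$\frac{S_{i+1}}{R_{i+1}^2}\ge\kappa\,\frac{S_i}{R_i^2}-\rho,\qquad \kappa=\frac{1+3\varepsilon+\varepsilon^2}{(1+\varepsilon)^3}\in[1-2\varepsilon^2,\,1].$$

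Hence $S_p/t^2\ge(1-2p\varepsilon^2)\|\nabla F(x)\|^2-p\rho$. Substitute this into (8) with $i=p$, and use $2p\varepsilon^2=\chi$ and $(p+1)\rho\le\rho'$. ∎

### B. Proof of Lemma 2

Let $y_{p+1}=x$, and put

$$g_r=\nabla F(y_r),\quad \delta_r=y_r-y_{r+1},\quad \Delta_r=f(y_r)-f(y_{r+1}),\quad s_r=t_0+\dots+t_{r-1}.$$

Then $s_{p+1}=t$, and $t_r=\varepsilon s_r$ for $r\ge1$. Each of the $p+1$ pieces of the trace satisfies (4). Taking $u=y_r$ there gives

$$\|\delta_r\|^2+(1-\chi)t_r^2\|g_{r+1}\|^2\le2t_r\Delta_r+\rho't_r^2. \tag{9}$$

In particular, $f(y_{r+1})\ge f(x)-\frac{\rho'}2\sum_{k>r}t_k$. Summing (4) over the pieces and using this bound proves (3) with noise level $\rho'$. The bound on $\Omega$ follows from orthogonality.

Define

$$Q_0=t_0^2\|g_1\|^2+\sum_{r=2}^pt_rs_r\|g_r\|^2,\qquad Q=Q_0+\nu.$$

*Size of the summary.* We have $\sum_{r=1}^pt_r^2\|g_r\|^2\le\varepsilon Q_0$. Also,

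$$\|g_0-g_1\|\le L\|\delta_0\|\le\tfrac12\big(\|g_0\|+\sqrt\rho\big),$$

so $t_0\|g_0\|\le2t_0\|g_1\|+t_0\sqrt\rho\le3\sqrt Q$. By Cauchy–Schwarz and $p\varepsilon=m$,

$$H:=\sum_{r=0}^pt_r\|g_r\|\le(3+\sqrt m)\sqrt Q\le2\sqrt{mQ}.$$

*Error of the summary.* Let $e_r=\delta_r-t_rg_r$, so that $\|e_0\|^2\le\rho t_0^2$. Convexity gives $\Delta_r\le\langle g_r,\delta_r\rangle$. With (9), this yields

$$\|e_r\|^2\le t_r^2\big(\|g_r\|^2-(1-\chi)\|g_{r+1}\|^2+\rho'\big).$$

For $r\ge2$,

$$t_r^2-(1-\chi)t_{r-1}^2\le(\chi+2\varepsilon)t_r^2\le4m^{-9}t_rs_r,$$

while $t_1^2=m^{-10}t_0^2$. Summing over $r\ge1$ and adding the bound on $e_0$ gives

$$\sum_{r=0}^p\|e_r\|^2\le4m^{-9}Q_0+\rho't^2\le4m^{-9}Q.$$

Therefore $E:=\sum_r\|e_r\|$ satisfies $E^2\le8m^{-3}Q$. Since $\|G\|\le H$ and $\|y-x-G\|\le E$, we obtain (6).

*The lower model.* Sum the inequalities $f(u)\ge f(y_r)+\langle g_r,u-y_r\rangle$ with weights $2t_r$, and use $y-y_r=\sum_{k<r}(t_kg_k+e_k)$. This gives

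$$2t\big(f(u)-f(x)\big)\ge2\langle G,u-y\rangle+\|G\|^2+2\sum_{r=0}^ps_{r+1}\Delta_r-\sum_{r=0}^pt_r^2\|g_r\|^2-2HE.$$

Next multiply (9) by $s_{r+1}/t_r$ and sum. Using $\|\delta_0\|^2\ge t_0^2\|g_0\|^2$,

$$2\sum_{r=0}^ps_{r+1}\Delta_r\ge t_0^2\|g_0\|^2+\frac{1-\chi}{1+\varepsilon}Q_0-\rho't^2\ge t_0^2\|g_0\|^2+\tfrac34Q-\nu.$$

Finally, $\sum_{r=1}^pt_r^2\|g_r\|^2+2HE\le(\varepsilon+12/m)Q\le Q/4$. Together these prove (5). ∎

### C. Proof of Lemma 3

*An inequality for the coefficients.* Let $G_1,\dots,G_K$ be arbitrary vectors. Define

$$X_0=0,\qquad Y_k=X_{k-1}-\sum_{i<k}h_{k,i}G_i,\qquad X_k=Y_k-G_k,$$

so that $X_K=-\sum_ic_iG_i$. Put

$$\alpha_k=2\langle G_k,Y_k\rangle-\|G_k\|^2,\qquad \gamma_k=2\langle G_k,Y_k-X_{k-1}\rangle-\|G_k\|^2.$$

We claim that

$$\sum_{k=1}^K(c_k\alpha_k+C_{k-1}\gamma_k)+\|X_K\|^2\le0, \tag{10}$$

$$c_k^2\le2C_k,\qquad C_k\ge k^2/8. \tag{11}$$

Let $A_k=\theta_k^2=\sum_{i\le k}\theta_i$ and $V_k=X_k-X_{k-1}$. Then $Y_1=X_0$, and $Y_k-X_{k-1}=\beta_kV_{k-1}$ for $k\ge2$. Set $Z_0=0$ and $Z_k=X_{k-1}+\theta_kV_k$. Direct substitution gives

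$$Z_{k-1}=X_{k-1}+\theta_k(Y_k-X_{k-1}),\qquad Z_k=Z_{k-1}-\theta_kG_k,\qquad A_kX_k=A_{k-1}X_{k-1}+\theta_kZ_k.$$

Thus $X_K=\sum_k\theta_kZ_k/A_K$, and comparing coefficients shows that $c_k=\theta_k(1-A_{k-1}/A_K)$. The first two identities also give

$$\theta_k\alpha_k+A_{k-1}\gamma_k=\|Z_{k-1}\|^2-\|Z_k\|^2.$$

Multiply by $1-A_{k-1}/A_K$, sum, and apply Jensen's inequality:

$$\sum_k\Big[c_k\alpha_k+\Big(A_{k-1}-\frac{A_{k-1}^2}{A_K}\Big)\gamma_k\Big]=-\sum_k\frac{\theta_k}{A_K}\|Z_k\|^2\le-\|X_K\|^2.$$

Let $S_k=\sum_{i\le k}\theta_i^3=\frac12\big(A_k^2+\sum_{i\le k}\theta_i^2\big)$. Summing the formula for $c_k$ gives

$$C_k=A_k-\frac{A_k^2}{A_K}+\frac{S_k}{A_K}\ge\frac{A_k}2.$$

Since $c_k\le\theta_k$ and $\theta_k\ge k/2$, this proves (11). It also reduces (10) to $\sum_kS_{k-1}\gamma_k\le0$.

For $k\ge2$ we have $\gamma_k=\beta_k^2\|V_{k-1}\|^2-\|V_k\|^2$, so it suffices to check that $S_k\beta_{k+1}^2\le S_{k-1}$. This follows from $S_k\ge\theta_k^2(\theta_k^2+1)/2$ and $\theta_{k+1}^2\ge\theta_k^2+1$:

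$$\frac{S_{k-1}}{S_k}=1-\frac{\theta_k^3}{S_k}\ge\frac{(\theta_k-1)^2}{\theta_k^2+1}\ge\beta_{k+1}^2.$$

*The replay.* Put $s=t/C_K$, which is at most $\bar t$ by (11). Let $x_0$ be the starting point, and let the $k$-th trace run from $y_k$ to $x_k$. Denote its quantities from Lemma 2 by $G_k$ and $Q_k$, with $\nu=2m^{15}\rho s^2$. Put $e_k=y_k-x_k-G_k$.

The jobs addressed to round $k$ give

$$y_k=x_{k-1}-\sum_{i<k}h_{k,i}G_i-\zeta_k,\qquad \|\zeta_k\|^2\le\frac{Ks^2\sigma^2}{Kb_j}\le\rho s^2,$$

where $\zeta_k$ is their noise. With $E_k=\sum_{i\le k}e_i$ and $\Xi_k=\sum_{i\le k}\zeta_i$, we have

$$y_k=x_0+Y_k-E_{k-1}-\Xi_k,\qquad x_0-x_K=\sum_kd_k+\Xi_K,\qquad d_k:=c_kG_k+e_k.$$

For each $k$, add three inequalities for the $k$-th trace:

- inequality (3) at $u$, with weight $1$;
- inequality (5) at $u$, with weight $c_k-1$;
- inequality (5) at $x_{k-1}$, with weight $C_{k-1}$.

The left sides telescope to $2t(f(x_K)-f(u))$. The noise $\Omega$ of the whole routine is $\Xi_K$ plus the noise of the traces, and

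$$2\Big\langle\sum_kd_k,\ x_0-u\Big\rangle=\|x_0-u\|^2-\|x_K-u\|^2+\|x_0-x_K\|^2+2\langle\Xi_K,u\rangle.$$

We therefore obtain

$$2t\big(f(x_K)-f(u)\big)+\|x_K-u\|^2\le\|x_0-u\|^2+2\langle\Omega,u\rangle+\mathcal R-\tfrac12\sum_k(C_k-1)Q_k+\nu KC_K, \tag{12}$$

where

$$\mathcal R=\|x_0-x_K\|^2+\sum_k\Big[2\langle d_k,y_k-x_0\rangle+2C_{k-1}\langle G_k,y_k-x_{k-1}\rangle-\|G_k+e_k\|^2-(C_k-1)\|G_k\|^2\Big].$$

Expand $\mathcal R$ in the vectors $G_k$, $e_k$ and $\zeta_k$. There are four kinds of terms.

- The terms involving only the $G_k$ form the left side of (10).
- The terms quadratic in the $e_k$ sum to $\|E_K\|^2-\sum_k(2\langle e_k,E_{k-1}\rangle+\|e_k\|^2)=0$.
- The mixed terms in $e$ and $G$ sum to $2\sum_k\langle e_k,U_k\rangle$, where
$$U_k=X_k+\sum_{i\le k}c_iG_i=\sum_{i\le k}\Big(\sum_{l>k}h_{l,i}\Big)G_i.$$
- The terms involving $\zeta$ sum to $\|\Xi_K\|^2-2\sum_kC_{k-1}\langle G_k,\zeta_k\rangle$, because $\langle d_k,\Xi_K-\Xi_k\rangle=0$.

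Let $\Theta=\sum_{k\ge2}C_kQ_k$. Since $C_1=1$ and $C_k\ge2$ for $k\ge2$, the subtracted sum in (12) is at least $\Theta/4$.

Since $\beta_2=0$, the vector $G_1$ does not occur in any $U_k$, and $U_1=0$. By (6) and (11),

$$\|U_k\|^2\le k\sum_{i=2}^kc_i^2\|G_i\|^2\le8km\Theta.$$

Consequently,

$$2\sum_{k\ge2}\|e_k\|\|U_k\|\le\frac{16}m\sqrt\Theta\sum_{k\ge2}\sqrt{kQ_k}\le\frac{16\Theta}m\Big(\sum_{k\ge2}\frac k{C_k}\Big)^{1/2}\le\frac{16\sqrt{8\ln K}}m\,\Theta\le\frac\Theta8.$$

Also, $Q_k\ge\nu\ge1024m\rho s^2$ gives $2\|G_k\|\|\zeta_k\|\le Q_k/8$. Hence $2\sum_kC_{k-1}\|G_k\|\|\zeta_k\|\le\Theta/8$.

The last three terms of (12) thus total at most

$$K\rho s^2+\nu KC_K\le3m^{15}\rho\,\frac K{C_K}\,t^2\le\frac{m^{16}\rho}K\,t^2.$$

Finally, $\|\Omega\|^2\le2K\rho s^2\le m^{16}\rho t^2/K$. ∎

### D. Proof of Theorem 1

Zero stepsizes give error at most $LD^2/2$. It therefore suffices to prove the bound with $\mathcal E_1+\mathcal E_2+\mathcal E_3$ in place of $\mathcal E$. Take

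$$m=\max\{2^{18},\lceil2\log_2T\rceil\},\qquad K=\big\lceil e^{\sqrt{\ln T\,\ln m}}\big\rceil,\qquad B=\lfloor I/K^{10}\rfloor.$$

Choose $C$ so that $\Lambda\ge8K^{37}$ for all $T\ge3$. Then $B\ge\max\{1,\,I/(2K^{10})\}$. We use only levels with $K^j\le T$, and for these $m^j\le K$.

*Guarantee at level $j$.* By (7) and induction with Lemma 3, $\mathrm{Step}_j(t)$ is a $(t,\rho_j)$-step for all $0<t\le\bar t_j$, where

$$\bar t_j=\frac{(K^2/8)^j}{2L}\ge\frac{K^{2j-1}}{2L},\qquad \rho_j=\frac{2\sigma^2m^{16j}}{b_j}\le\frac{2\sigma^2K^{16}}{b_j}.$$

The induction uses $b_{j+1}\le Kb_j$ and $\bar t_j\le T^2/(2L)\le2^{m-1}/L$.

*Resources at level $j$.* Let $W_j$ be the number of jobs in $\mathrm{Step}_j$, and let $J_j$ be the largest number pending at once. Then $W_0=J_0=1$, and Algorithm 1 gives

$$W_{j+1}\le Kp^2W_j+2pK^3b_j,\qquad J_{j+1}\le J_j+2pK^3b_j.$$

By induction,

$$W_j\le K^2(2p^2K)^j\le K^{j+15},\qquad J_j\le1+2jpK^3B\le K^{10}B\le I.$$

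To dispatch a job in (1), call a worker that has no pending job and use stepsize zero. To apply the job, call the same worker again. Each job thus takes two iterations.

Call $j$ *admissible* if $j=0$ or $2K^{j+15}\le T$. For admissible $j$, we can run $\mathrm{Step}_j$ a total of

$$M=\lfloor T/(2W_j)\rfloor\ge T/(4K^{j+15})$$

times, and fill the remaining iterations with zero stepsizes.

*Last iterate.* Give the $r$-th call weight $\eta(M+1-r)$, where $\eta M\le\bar t_j$. Let $x_r$ be its endpoint, with $x_0=x^0$. Put $v_r=1/(M+1-r)$ for $r\ge1$, and $v_0=v_1$. Define

$$u_0=x^*,\qquad v_ru_r=v_{r-1}u_{r-1}+(v_r-v_{r-1})x_{r-1}.$$

Then $u_r$ is determined before call $r$, and $v_r(x_{r-1}-u_r)=v_{r-1}(x_{r-1}-u_{r-1})$. Multiplying (3) at $u_r$ by $v_r^2$ and summing gives

$$2\eta\sum_{r=1}^Mv_r\big(f(x_r)-f(u_r)\big)\le D^2/M^2+\rho_j\eta^2M.$$

Let $\phi_r=f(x_r)-F(x^*)$. By convexity,

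$$v_r\big(f(u_r)-F(x^*)\big)\le\sum_{i=1}^{r-1}(v_{i+1}-v_i)\phi_i.$$

Since $v_i=(M-i)(v_{i+1}-v_i)$ for $1\le i<M$, the sum $\sum_rv_r(f(x_r)-f(u_r))$ is at least $\phi_M$.

Choose $\eta M=\min\{\bar t_j,\ D/\sqrt{\rho_jM}\}$. With $w=K^j$, we get

$$\phi_M\le\frac{D^2}{2\bar t_jM}+D\sqrt{\frac{\rho_j}M}\le4K^{21}\left[\frac{LD^2}{wT}+\sigma D\sqrt{\frac w{IT}}+\mathcal E_3\right].$$

*Choice of level.* Let $w^*=(L^2D^2I/(\sigma^2T))^{1/3}$, with $w^*=\infty$ if $\sigma=0$. For $\sigma>0$, the first two terms in the bracket both equal $\mathcal E_2$ at $w=w^*$.

If $w^*<1$, take $j=0$. The bracket is then at most $3\mathcal E_3$.

Otherwise take the largest admissible $j$ with $K^j\le w^*$. Then either $Kw>w^*$ or $2K^{16}w>T$, so the bracket is at most $2K^{16}\mathcal E_1+(K+1)\mathcal E_2+\mathcal E_3$.

In both cases, $\phi_M\le8K^{37}(\mathcal E_1+\mathcal E_2+\mathcal E_3)$. ∎

### E. Proof of Lemma 4

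Let $a_{ji}=\sum_{n<\tau_j}\eta_{n,i}$. This number lies in $[0,a_i]$ and vanishes unless $i<j$. It equals $a_i$ if $i<j$ and the two live intervals are disjoint.

In a coordinate of curvature $\lambda$,

$$g_j=\lambda\Big(x^0-\sum_{i<j}a_{ji}g_i\Big)+\xi_j,$$

and the last iterate is $x^0-\sum_ja_jg_j$. For a chain $i_1<\dots<i_k$, put $W=a_{i_2i_1}\cdots a_{i_ki_{k-1}}\,a_{i_k}$. Repeated substitution gives the stated representation, with

$$P(\lambda)=1+\sum_{\text{chains}}(-\lambda)^kW,\qquad q_i(\lambda)=\sum_{\text{chains with }i_1=i}(-\lambda)^{k-1}W.$$

Since $0\le W\le a_{i_1}\cdots a_{i_k}$,

$$|P(\lambda)-1|\le e^{\lambda\sum_ja_j}-1,\qquad |q_i(\lambda)-a_i|\le a_i\big(e^{\lambda\sum_{j>i}a_j}-1\big).$$

Parts 1 and 2 follow because $e^{1/3}<3/2$.

For part 3, put $w_i=\min\{sa_i,1/I\}$. For a set $V$ of gradients, let $Z(V)$ be the sum of $\prod_{i\in A}w_i$ over all $A\subseteq V$, including the empty set, whose live intervals are pairwise disjoint. Write $Z_j=Z(\{1,\dots,j\})$. All terms of $P(-s)$ are nonnegative, and chains with disjoint intervals have $W=\prod a_i$. Hence $P(-s)\ge Z_j$ for every $j$.

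Let $N_j$ be the set of $i<j$ whose intervals meet that of $j$. All these intervals contain $\tau_j$. So $|N_j|\le I-1$, and a disjoint family contains at most one member of $N_j$. With $Z'=Z(\{1,\dots,j-1\}\setminus N_j)$, this gives

$$Z_j=Z_{j-1}+w_jZ',\qquad Z_{j-1}\le\Big(1+\sum_{i\in N_j}w_i\Big)Z'\le(2-1/I)Z'.$$

Using $\ln(1+z)\ge z/(1+z)$,

$$\ln\frac{Z_j}{Z_{j-1}}\ge\frac{w_j}{2-1/I+w_j}\ge\frac{w_j}2.$$

Summing over $j$ proves part 3. ∎

### F. Proof of Theorem 2

Let $\epsilon=\min\{LD^2,\ \max\{\mathcal E_1,\mathcal E_2,\mathcal E_3\}\}$, so that $\epsilon\ge\mathcal E/3$. Define

$$r=\frac{T\epsilon}{LD^2}\in[1/T,\,T],\qquad s=Lr^2,\qquad S=\frac{12T}{Lr},\qquad \mu=\frac1{3S}\le L,\qquad \bar a=\frac1{Is}.$$

*Chebyshev nodes.* For $j=0,\dots,T$, let $z_j=\cos(j\pi/(2T+1))>0$ and $\lambda_j=Lz_j^2$. Let $\ell_j$ be the value at $-s$ of the $j$-th Lagrange basis polynomial for the nodes $\lambda_0,\dots,\lambda_T$. The signs of the $\ell_j$ alternate.

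Define the degree-$T$ polynomial $U$ by requiring $zU(Lz^2)$ to be the Chebyshev polynomial of degree $2T+1$. Then $U(\lambda_j)=(-1)^j/z_j$, and interpolation gives

$$\Gamma:=\sum_j\frac{|\ell_j|}{z_j}=|U(-s)|=\frac{\sinh((2T+1)\operatorname{arsinh}r)}r\le\frac{e^{3Tr}}r.$$

Put $\pi_j=|\ell_j|/(z_j\Gamma)$. These numbers sum to one.

*The instance.* Let $F$ be a diagonal quadratic with minimum value $0$ at the origin. It has three blocks of coordinates.

- The first has curvatures $\lambda_0,\dots,\lambda_T$ and initial values $D\sqrt{\pi_j/2}$.
- The second is one coordinate, with curvature $\mu$ and initial value $D/\sqrt2$.
- The third has $\lceil T'^2/\delta\rceil$ coordinates, each with curvature $\mu$ and initial value $0$.

The noise is $\sigma$ times a uniformly random signed coordinate vector of the third block. Both assumptions hold. With probability at least $1-\delta$, the $T'$ samples occupy distinct coordinates. We work on this event, and the rest of the argument is deterministic.

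A truncated $(T,I)$-run is again a $(T,I)$-run, so it suffices to consider the last iterate $x$. By interpolation and Cauchy–Schwarz,

$$P(-s)\le\Gamma\sum_j\pi_jz_j|P(\lambda_j)|\le\Gamma\Big(\sum_j\pi_jz_j^2P(\lambda_j)^2\Big)^{1/2}.$$

Applying Lemma 4 to the three blocks therefore gives

$$F(x)\ge\frac{LD^2r^2}4e^{-6Tr}P(-s)^2+\frac{\mu D^2}4P(\mu)^2+\frac{\mu\sigma^2}2\sum_iq_i(\mu)^2. \tag{13}$$

If $\epsilon>\max\{\mathcal E_2,\mathcal E_3\}$, then $\epsilon=\mathcal E_1$ and $r=1/T$. Since $P(-s)\ge1$, the first term of (13) is at least $e^{-6}\epsilon/4\ge\epsilon/1614$.

Now suppose that $\epsilon\le\max\{\mathcal E_2,\mathcal E_3\}$. There are three cases.

*Case 1: $\sum_i\min\{a_i,\bar a\}\ge S/2$.* Part 3 of Lemma 4 gives $\ln P(-s)\ge sS/4=3Tr$. The first term of (13) is then at least $LD^2r^2/4\ge\epsilon/4$.

*Case 2: $\sum_ia_i\le S$.* Part 1 gives $P(\mu)\ge1/2$. The second term is then at least $\mu D^2/16=\epsilon/576$.

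*Case 3: neither condition holds.* Let $i_0$ be the largest index with $\sum_{i\ge i_0}a_i>S$, and put $V=\sum_{i\ge i_0}a_i^2$. Part 2 gives $q_i(\mu)\ge a_i/2$ for all $i\ge i_0$.

Summing the inequality $a\le\min\{a,\bar a\}+a^2/(4\bar a)$ over $i\ge i_0$ gives $V\ge2\bar aS$. Cauchy–Schwarz gives $V\ge S^2/T$. The third term of (13) is therefore at least

$$\frac{\sigma^2V}{24S}\ge\max\Big\{\frac{\sigma^2}{12ILr^2},\ \frac{\sigma^2}{2Lr}\Big\}=\max\Big\{\frac{\mathcal E_2^3}{12\epsilon^2},\ \frac{\mathcal E_3^2}{2\epsilon}\Big\}\ge\frac\epsilon{12}.$$

In every case, $F(x)\ge\epsilon/1614\ge\mathcal E/5000$. ∎

## References

[1] Y. Ahmed, A. Ghosh, C.-C. Wang, and N. B. Shroff, "Communication efficient asynchronous stochastic gradient descent."

[2] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *NeurIPS*, 2022.

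[3] G. Lan, "An optimal method for stochastic composite optimization," *Mathematical Programming*, vol. 133, 2012.

[4] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," in *ALT*, 2020.

[5] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication," arXiv:1909.05350, 2019.

[6] A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, "Asynchronous stochastic optimization robust to arbitrary delays," in *NeurIPS*, 2021.

[7] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," arXiv:1605.09774, 2016.

[8] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[9] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Mathematical Programming*, 2025.

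[10] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[11] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," arXiv:2609.09152, 2026.

[12] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[13] "Adaptive gradient descent breaks the silver rate," arXiv:2612.38130, 2026.

[14] N. Agarwal, S. Goel, and C. Zhang, "Acceleration via fractal learning rate schedules," in *ICML*, 2021.

[15] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Mathematics Doklady*, vol. 27, 1983.

[16] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, 2009.

[17] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM Journal on Optimization*, vol. 23, 2013.

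[18] M. Teboulle and Y. Vaisbourd, "An elementary approach to tight worst case complexity analysis of gradient based methods," *Mathematical Programming*, vol. 201, 2023.

[19] B. Grimmer, K. Shu, and A. L. Wang, "Composing optimized stepsize schedules for gradient descent," arXiv:2410.16249, 2024.

[20] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

[21] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, 1992.
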